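# Universal Experimental Design under General Trends

Claude

*Autonomous unpublished manuscript*

## Abstract

When treatment effects follow a trend, the welfare cost of an observation changes over time, and a skipped observation cannot be made later. Existing designs balance regret against one estimation error for one form of trend. We show that the estimand need not be chosen at all. For a general class of trends and any attainable instance-dependent regret budget, we construct one design that nearly respects the budget and, at every period, has ruled out every trend that any design within the budget could have distinguished from the truth. Its data can simulate every such design. The price is a factor in regret and a factor in noise level, both polynomial in the metric entropy and a time-ordered eluder dimension. Both are polylogarithmic for polynomial trends and for arbitrary mixtures of exponential decays. A lower bound shows that polynomial dependence on the eluder dimension is necessary. For trends that are linear in known, growing features, a simple index rule attains the minimax regret and the Pareto frontiers of all seminorm losses at once, up to factors polynomial in the dimension and in logarithms.

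## 1 Introduction

Adaptive experiments in medicine and on online platforms serve two groups. Participants want the best treatment now, and later decision makers want accurate estimates. A growing literature describes this conflict by a Pareto frontier between regret and estimation error (see, e.g., [8], [21], [12], [15]). Simchi-Levi, Wang and Zheng [22] brought time into the problem. They let the mean outcomes of two arms be linear in $t$, and found that a worst-case regret of order $r\ge\sqrt T$ buys an $\ell_1$ error of order $r^{-1/4}$ for the coefficients of the treatment effect.

Their motivating example, growing resistance to an antimalarial drug, also shows what a single frontier leaves open. Suppose that giving the inferior drug in period $t$ costs about $t$, and that the trial can afford regret $r\le T$. Alternating between the drugs for the first $\sqrt r$ periods, as in [22], estimates the intercept to within $r^{-1/4}$ and the slope to within $r^{-3/4}$. One pair of observations near period $r$ costs the same. Since intercepts are bounded, that pair estimates the slope to within $1/r$, but it says almost nothing about the intercept.

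A regulator interested in initial efficacy wants the first trial, and an agency forecasting resistance wants the second. Others will ask when the drugs become equally good, or what was known at an interim analysis. Many such questions arrive after the cheap periods have passed.

In this paper we ask *whether one experiment can be as informative, for every purpose, as all experiments that respect a given regret budget*, and *for which trends this is possible*. There are three difficulties. Costs are unknown and can be so large that one assignment exhausts the budget. A competing design can plan ahead, using a cheap observation now to make another one safe later. Finally, there are infinitely many competitors, so they cannot be run side by side.

### 1.1 Main results and contribution

Our main result, Theorem 1, is that such a universal experiment exists. We call it *Priced Exploration* (PEX). Given a class of trends and a budget $R(f)$ for each trend $f$, it has regret at most $\Gamma R(f)$ and maintains a confidence sequence. No design that respects the budget at $\kappa$ times the noise level can distinguish the truth from any trend in the current confidence set. In the model of [22], $\Gamma=O(\log^3T)$ and $\kappa=O(\log^2T)$.

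**Optimal inference.** For every estimand, instance and period, the anytime-valid interval of PEX is at most a constant times the expected length of any valid interval from any such competitor (Theorem 3). The estimand may be nonlinear and may be chosen afterwards.

**Optimal regret and Pareto optimality.** For classes closed under shrinking, the comparison can be made at equal noise levels. Up to the factors $\Gamma$ and $\kappa$, PEX attains every attainable instance-dependent regret bound, and it lies on the Pareto frontiers of all seminorm losses simultaneously (Theorem 4). For constant budgets and trends linear in known features, an efficient index rule suffices (Theorem 2). Theorems 3 and 4 address two questions raised in [22], on continuous monitoring and on instance-dependent regret.

**Necessity.** For any class of treatment curves with a time-ordered eluder sequence of length $k$, some control trend and noise level force $\Gamma\kappa^2\ge k/512$ (Theorem 5).

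### 1.2 Literature Review

**Regret and inference.** Trade-offs in stationary experiments are studied in [8], [21] and [17], and anytime-valid inference in [14]. Li, Shi and Simchi-Levi [12] obtain an instance-dependent frontier for the $L_2$ error of a conditional treatment effect. Ma, Cai and Wei [15] give a general lower bound for linear functionals in stationary bandits. They attain it in several specific models, also for the worst functional in a family, and note that the bound itself does not imply attainability in general.

**Non-stationary experiments.** The journal version [23] of [22] treats higher-order trends and time-varying noise. Sahu and Wells [20] find the regret needed to monitor the current effect under Hölder drift. These works fix the form of the trend and the inferential criterion. To our knowledge, no earlier design dominates all regret-constrained designs in the approximate sense of Blackwell [5] and Le Cam [11]. The "universal designs" of [25] concern a different problem, online D-optimality.

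**Structured bandits.** Instance-optimal algorithms [10], [24] rely on the same actions remaining available at the same cost. Bounds for changing features [1], [13] are optimal against the worst bounded feature sequence, rather than for the given one. We use the eluder dimension and counting argument of Russo and Van Roy [18], with a fixed base function as in [9].

**Sources of the method.** Exponential prices come from online routing and packing [2], [3], and appear in bandits with knapsacks [4]. Valuing an observation by its leverage is the idea behind online row sampling [7]. Weighing information against regret is the idea behind information-directed sampling [19]. Price and Zhou [16] use weights on hypotheses to compete with the best active learner. Our new step is to treat the regret budget *under each surviving hypothesis* as a separate resource, and to show that the resulting prices limit what every adaptive competitor can learn.

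All proofs are in the appendix.

## 2 Experimental Design with General Trends

### 2.1 Formulation

There are $K$ arms and $T$ periods. In each period $m$ units arrive and are assigned before their outcomes are seen. The protocol of [22] has $m=1$. Number the units $i=1,\dots,n$, where $n=mT$. Unit $i$ arrives in period $t(i)=\lceil i/m\rceil$, receives arm $A_i$, and has outcome
$$Y_i=f(x_i)+\xi_i,\qquad x_i=(t(i),A_i).$$
The unknown *trend* $f:[T]\times[K]\to[-M,M]$ belongs to a known class $\mathcal F$. The bound $M\ge1$ may grow with $T$. Given the assignments through period $t(i)$ and the outcomes of earlier units, $\xi_i$ is mean-zero and $1$-sub-Gaussian.

Let $\Delta_f(t,a)=\max_bf(t,b)-f(t,a)$. The regret of a design is $\sum_i\Delta_f(x_i)$. A *budget* is any function $R:\mathcal F\to[1,\infty)$. Let $\Pi(R,\kappa)$ be the set of adaptive, randomized designs whose expected regret under $\mathcal N(0,\kappa^2)$ noise is at most $R(f)$ for every $f\in\mathcal F$. Write $\mathbb P^{\pi,\kappa}_{f,t}$ for the law of the assignments and outcomes of $\pi$ through period $t$ under that noise.

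Throughout, fix $\epsilon\in(0,1/2]$ and $\delta\in(0,1/(8Mn)]$.

**Definition 1.** A design that reports a set $\mathcal C_t\subseteq\mathcal F$ after each period is *$(\Gamma,\kappa)$-universal for $R$* if, for every $f\in\mathcal F$:

1. Its expected regret is at most $\Gamma R(f)$.
2. With probability at least $1-\delta$, for all $t$, we have $f\in\mathcal C_t$ and
$$\mathrm{TV}\big(\mathbb P^{\pi,\kappa}_{f,t},\mathbb P^{\pi,\kappa}_{g,t}\big)\le\epsilon\qquad\text{for all }g\in\mathcal C_t\text{ and all }\pi\in\Pi(R,\kappa).$$

Two numbers measure the size of $\mathcal F$. The first, $N$, is the least number of cells of sup-norm diameter at most $1/n$ that partition $\mathcal F$. For the second, call points $y_j=(t_j,a_j)$ with $t_1<\dots<t_k$ an *eluder sequence at scale $s$* if there are $f_0,\dots,f_k\in\mathcal F$ with
$$|f_j-f_0|(y_j)>s,\qquad \sum_{l<j}(f_j-f_0)^2(y_l)\le s^2\qquad(1\le j\le k).$$
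The *time-ordered eluder dimension* $d_E$ is the greatest length of such a sequence at any scale $s\ge n^{-1/2}$.

We also need each period to have enough units for the arms about which the past is uninformative.

**Assumption 1.** There is $\rho\ge1$ such that, for every period $t$ and every assignment of the earlier units, all but at most $m$ arms $a$ satisfy
$$(g-h)^2(t,a)\le\rho^2\Big(1+\sum_{i\le m(t-1)}(g-h)^2(x_i)\Big)\qquad\text{for all }g,h\in\mathcal F.$$
We call the other arms *exceptional*.

If $m\ge K$, the assumption holds for every class with $\rho=1$. It often holds with fewer units.

**Proposition 1.**

*(a) Suppose each $f\in\mathcal F$ is within $1/(4n)$ in sup norm of some $\langle\theta,\phi(\cdot)\rangle$ with $\|\theta\|\le1$, where $\phi(t,a)\in\mathbb R^d$ and $\|\phi\|\le M$. Then $d_E\le17d\ln(1+4n^2M^2)$ and $N\le(1+8Mn)^d$.*

*(b) Suppose each arm follows a polynomial of degree at most $d_0$ with coefficient norm at most $S$. If $m\ge K-1$, Assumption 1 holds with $\rho$ depending only on $K,d_0,S$.*

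*(c) Suppose $f(t,a)=\int_0^\infty e^{-ct}\mu_a(dc)$ for arbitrary signed measures $\mu_a$ of total variation at most $S$, where $S\ge1$. Then Assumption 1 holds with $\rho=2S$, and (a) applies with $d=O(K\log(2T)\log(2Sn))$ and $M=2S\sqrt d$.*

**Remark 1.** Part (b) contains the model of [22], with $K=2$ and $m=d_0=1$. Part (c) is a nonparametric model of waning efficacy with unknown decay rates.

**Remark 2.** Some handicap $\kappa$ is to be expected. If the budget is generous, each of the $K$ designs that use a single arm is affordable, and one design cannot collect all their samples. Theorem 4 converts the handicap into a factor in regret and error.

### 2.2 Design of Universal Experiments

Fix a partition of $\mathcal F$ into $N$ cells as above. From each cell choose a representative whose budget is at most twice the infimum of $R$ on that cell. Let $\mathcal G$ be the set of representatives, and put
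$$\Lambda=\ln\frac{4N}{\delta},\quad \gamma^2=144\Lambda,\quad H=2\rho^2\gamma^2,\quad D=1+\Lambda+(K+2)d_E\ln n,\quad \eta=\frac{\epsilon}{64D}.$$

For each $g\in\mathcal G$, PEX keeps a load $z(g)$. This is the multiple of the budget $R(g)$ that it would have spent if $g$ were true. Loads are penalized through
$$\Phi(z)=\frac1N\sum_{g\in\mathcal G}e^{\eta z(g)}.$$
Each assignment trades the increase in $\Phi$ against the informational value of the arm.

---

**Algorithm 1: Priced Exploration, PEX($R$)**

Start with $G_0=\mathcal G$ and $z_0=0$. In period $t=1,\dots,T$:

1. Compute the widths and the matrix of normalized costs:
$$w_t(a)=\max_{g,h\in G_{t-1}}|g-h|(t,a),\qquad \ell_t(g,a)=\mathbb 1\{g\in G_{t-1}\}\frac{\Delta_g(t,a)}{R(g)}.$$
2. For each unit $i$ of the period in turn, let $n_i(a)$ count the earlier units of this period assigned to $a$, and set
$$u_i(a)=\min\Big\{\frac{w_t(a)^2}{H},\frac1{1+n_i(a)}\Big\}.$$
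Choose a distribution $q_i$ on the arms that minimizes $\Phi(z_{i-1}+\ell_tq)-\langle u_i,q\rangle/D$. Draw $A_i\sim q_i$ and set $z_i=z_{i-1}+\ell_tq_i$.
3. Observe the outcomes. With $L_t(g)=\sum_{i\le mt}(Y_i-g(x_i))^2$, set
$$G_t=\Big\{g\in G_{t-1}:L_t(g)\le\min_{h\in G_{t-1}}L_t(h)+9\Lambda\Big\}.$$
Report the union $\mathcal C_t$ of the cells represented in $G_t$.

---

**Theorem 1 (Universal Design).** *Under Assumption 1, let*
$$\Gamma=3+\frac{128D\ln(4N)}{\epsilon},\qquad \kappa^2=\frac{256HD\ln(4N/\epsilon)}{\epsilon^2}.$$
*For every budget $R$ such that $\Pi(R,\kappa)$ is nonempty, PEX($R$) is $(\Gamma,\kappa)$-universal for $R$.*

Neither factor depends on $R$, and there is no additive term of order $\sqrt T$ or $M$. After its setup, PEX never looks at future values of the candidate trends, although its competitors may.

The proof freezes one run of PEX and reads the gradient of $\Phi$ as a price $p_t(a)$ for arm $a$ in period $t$. Any valuable observation that PEX declined had a high price. A competitor that learns something new must therefore run up a large bill. But until it learns something new, it behaves almost identically under all surviving trends, so it must respect all their budgets at once. This keeps its bill small. The next lemma makes the argument precise.

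**Lemma 1 (Price Lemma).** *Fix the following nonrandom objects: numbers $H,D\ge1$; a trend $\bar f$; a finite set $\mathcal G$ of trends with budgets $R(g)$; subsets $G_0\supseteq\dots\supseteq G_T$ of $\mathcal G$; arms $A_1,\dots,A_n$; values $u_i(a)\ge0$; prices $p_t(a)\ge0$; and weights $\omega_t(g)\ge0$ that are nondecreasing in $t$. Suppose that for every unit $i$, with $t=t(i)$, and every arm $a$:*

- *(P1) $u_i(a)\le u_i(A_i)+p_t(a)/2$.*
- *(P2) $\sum_{j\le n}u_j(A_j)\le D$.*
- *(P3) If $p_t(a)<1$, then $(g-\bar f)^2(t,a)\le Hu_i(a)$ for all $g\in G_t$.*
- *(P4) $p_t(a)\le\sum_{g\in G_{t-1}}\omega_t(g)\Delta_g(t,a)/R(g)$.*

*Let $\kappa^2\ge256HD\ln(4|\mathcal G|/\epsilon)/\epsilon^2$. Let $\pi$ have expected regret at most $R(g)$ on each $g\in\mathcal G$ under $\mathcal N(0,\kappa^2)$ noise. Put $W_0=0$ and $W_t=\sum_g\omega_t(g)$. Then for every $t\in[T]$:*

*(a) $\mathrm{TV}(\mathbb P^{\pi,\kappa}_{\bar f,t},\mathbb P^{\pi,\kappa}_{g,t})\le\epsilon/2+2W_t$ for all $g\in G_t$.*

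*(b) If $W_{t-1}\le1/8$, then $m\sum_{\tau\le t}\min_ap_\tau(a)\le4W_t$.*

Part (a) limits what competitors learn. Part (b) says that the existence of one competitor guarantees that cheap arms are available to PEX. This keeps the weights small and closes an induction over time.

Algorithm 1 stores $N$ loads. For trends linear in known features and a constant budget, it can be replaced by an index rule. Let $\mathcal F=\{\langle\theta,\phi\rangle:\theta\in\Theta\}$ with $\|\phi\|\le M$, where $\Theta\subset\mathbb R^d$ lies between the centered balls of radii $d^{-1/2}$ and $1$. By John's theorem, this covers every symmetric convex body after a change of coordinates. We identify $\theta$ with its trend. Given $r\ge1$, use the constants
$$D=2d\ln(1+nM^2),\qquad \gamma=1+\sqrt{D+2\ln(1/\delta)},\qquad H=16d\rho^2\gamma^2,$$
$$\kappa^2=\frac{256HD\ln(20dD/\epsilon)}{\epsilon^2},\qquad B=\frac{32dD\kappa r}{\epsilon}.$$

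---

**Algorithm 2: Linear Priced Exploration, L-PEX($r$)**

Maintain $V_i=I+\sum_{j\le i}\phi(x_j)\phi(x_j)^\top$, the estimate $\hat\theta_t=V_{mt}^{-1}\sum_{j\le mt}Y_j\phi(x_j)$, and the ellipsoid $\mathcal C_t=\{\theta':\|\theta'-\hat\theta_t\|_{V_{mt}}\le\gamma\}$. For unit $i$ in period $t$, compute
$$\bar\Delta_t(a)=\max_{\theta'\in\mathcal C_{t-1}}\Delta_{\theta'}(t,a),\qquad u_i(a)=\min\Big\{1,\frac{\|\phi(t,a)\|^2_{V_{i-1}^{-1}}}{2\rho^2}\Big\},$$
and assign an arm $A_i$ that minimizes $\bar\Delta_t(a)-Bu_i(a)$.

---

The rule is pessimistic about cost and pays a bonus proportional to variance. Each $\bar\Delta_t(a)$ is a maximum of $K$ closed-form expressions, so a step takes time polynomial in $K$ and $d$.

**Theorem 2 (Efficient Design).** *Suppose Assumption 1 holds for the class with $\|\theta\|\le1$, and $\Pi(r,1)$ is nonempty. For every $\theta\in\Theta$, with probability at least $1-\delta$, L-PEX($r$) has regret at most $64dD^2\kappa r/\epsilon$ and, for all $t$, we have $\theta\in\mathcal C_t$ and*
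$$\mathrm{TV}\big(\mathbb P^{\pi,1}_{\theta/\kappa,t},\mathbb P^{\pi,1}_{\theta'/\kappa,t}\big)\le\epsilon\qquad\text{for all }\theta'\in\mathcal C_t\text{ and all }\pi\in\Pi(r,1).$$

The failure event adds at most $2Mn\delta\le1$ to the expected regret. Taking $r$ just above the larger of $1$ and the minimax regret, we see that L-PEX is minimax optimal *for each individual feature sequence*, up to a factor polynomial in $d$, $\rho$ and $\log(nM/\delta)$.

### 2.3 Optimality of The Design

We consider inference first, then regret and the trade-off, and finally the limits of universality. For an estimand $\psi:\mathcal F\to\mathbb R$, let $\hat I_t(\psi)=[\inf_{\mathcal C_t}\psi,\sup_{\mathcal C_t}\psi]$.

**Theorem 3 (Optimal Inference).** *In the setting of Theorem 1, fix $f\in\mathcal F$ and $\alpha>0$ with $2\alpha+\epsilon<1$.*

*(a) With probability at least $1-\delta$, the following holds simultaneously for all $t$, all $\psi$, all $\pi\in\Pi(R,\kappa)$, and all intervals $I$ computed from the first $t$ periods of $\pi$ that cover $\psi$ with probability at least $1-\alpha$ throughout $\mathcal F$:*
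$$\psi(f)\in\hat I_t(\psi),\qquad |\hat I_t(\psi)|\le\frac{2\,\mathbb E^{\pi,\kappa}_f|I|}{1-2\alpha-\epsilon}.$$

*(b) For any $t$ and $\pi\in\Pi(R,\kappa)$, pick $\hat f\in G_t$ and simulate $\pi$ on $\hat f$ for $t$ periods. The law of the simulated data is within $\epsilon+\delta$ of $\mathbb P^{\pi,\kappa}_{f,t}$ in total variation.*

Part (b) bounds the Le Cam deficiency of PEX relative to every competitor. Any test, forecast or post-experiment decision based on a competitor can therefore be reproduced from the data of PEX.

We next compare at equal noise levels. For a seminorm on the span of $\mathcal F$, the Pareto frontier at period $t$ is
$$e_t(r)=\inf_{\pi\in\Pi(r,1)}\ \inf_{\tilde f}\ \sup_{f\in\mathcal F}\mathbb E^{\pi,1}_f\|\tilde f-f\|,$$
where $\tilde f$ uses the first $t$ periods. Examples include the $\ell_1$ loss of [22], the error in one coefficient, and the error of a forecast beyond the horizon.

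**Theorem 4 (Optimal Regret and Pareto Optimal Design).** *Suppose Assumption 1 holds and $c\mathcal F\subseteq\mathcal F$ for $0\le c\le1$. Let $\Pi(R_0,1)$ be nonempty, and run PEX with $R(f)=\kappa R_0(f/\kappa)$, where $\Gamma$ and $\kappa$ are as in Theorem 1.*

*(a) The expected regret is at most $\Gamma\kappa R_0(f/\kappa)$ for every $f$.*

*(b) If $R_0\equiv r$, then with probability at least $1-\delta$,*
$$\|\hat f-f\|\le4\kappa\,e_t(r)$$
*for all $t$, all $\hat f\in\mathcal C_t$ and all seminorms simultaneously.*

*Part (b) also holds for L-PEX($r$) in the setting of Theorem 2, with its own $\kappa$.*

The design attaining $e_t(r)$ may change with the seminorm and with $t$. One run of PEX matches all of them, without any frontier being computed.

The dependence on $d_E$ cannot be removed. Take $m=1$ and $K=2$, with a known control curve $b$ and an unknown treatment curve in a bounded class $\mathcal H$. Assumption 1 holds with $\rho=1$, because the control is never exceptional.

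**Theorem 5 (Lower Bound).** *Let $\kappa\ge1$, and suppose $\mathcal H$ has an eluder sequence of length $k$ at a scale $s\ge2\kappa$. There are a control curve $b$ and a constant budget $r$, with $\Pi(r,\kappa)$ nonempty, such that every $(\Gamma,\kappa)$-universal design has $\Gamma\ge k/(128s^2)$.*

Changing the noise level amounts to rescaling $\mathcal H$, and can bring any scale to $s=2\kappa$. This gives $\Gamma\kappa^2\ge k/512$. For example, the zero curve and the curves $3\kappa\,\mathbb 1\{t\ge j\}$ form a class with only $T+1$ members, yet $k=T$. So a single unknown change point can preclude polylogarithmic factors, while arbitrary mixtures of exponential decays allow them.

Finally, one might hope to avoid specifying the horizon and budget by doubling them as the experiment proceeds. Under trends this is impossible.

**Proposition 2.** *Let $m=1$ and $K=2$, with Gaussian noise, $f_\pm(t,1)=0$ and $f_\pm(t,2)=\pm St$ for some $S>0$. If a design that does not depend on $T$ has expected regret $O(T^c)$ on $f_-$ for some $c<1$, then it has expected regret $\Omega(T^2)$ on $f_+$.*

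## 3 Discussion

The results have several limitations. The constants are large, and the upper and lower bounds on $\Gamma\kappa^2$ differ polynomially in $d_E$ and $\log N$. The lower bound uses the requirement that the design be informative at every period, so a smaller dimension may suffice when only the final data matter. For Hölder classes our factors are polynomial in $T$, and the criterion-specific results of [20] are sharper for that criterion.

We also assume that the class contains the true trend, so the misspecification question of [22] remains open. Lastly, L-PEX handles only constant budgets. We do not know whether instance-dependent budgets can be handled in time polynomial in $d$.

## 4 Conclusion

Under trends, different questions call for observations at different times, and missed observations cannot be recovered. Nevertheless, when the metric entropy and time-ordered eluder dimension are small, the experimenter only needs to decide how much regret is acceptable. One design then learns nearly everything that can be learned within that budget, as early as it can be learned. When the eluder dimension is large, some control trend and noise level make this impossible.

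## Appendix

We repeatedly use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$.

### A Proof of Lemma 1

Primes denote the assignments and outcomes of $\pi$. Let $\mathbb P$ be their law under $\bar f$ and $\mathbb P_g$ their law under $g$. Define
$$I_t(g)=\sum_{i\le mt}(g-\bar f)^2(x_i'),\qquad S_t(g)=\frac1{\kappa^2}\sum_{i\le mt}(g-\bar f)(x_i')\,\big(Y_i'-\bar f(x_i')\big).$$
The log likelihood ratio of $\mathbb P_g$ to $\mathbb P$ through period $t$ is $X_t(g)=S_t(g)-I_t(g)/(2\kappa^2)$. The bill of $\pi$ is $J_t=\sum_{i\le mt}p_{t(i)}(A_i')$.

**Step 1: a small bill buys little information.** Suppose $J_t<1$ and $g\in G_t$. Every price paid is below $1$, and the sets $G_\tau$ are nested. So (P3), (P1) and (P2) give
$$I_t(g)\le H\sum_{i\le mt}u_i(A_i')\le H(D+J_t/2)\le2HD.\tag{1}$$

Put $L=\ln(4|\mathcal G|/\epsilon)$ and $\lambda=16L/\epsilon$. For each $g$, the process $\exp\big(-\lambda S_t(g)-\lambda^2I_t(g)/(2\kappa^2)\big)$ is a $\mathbb P$-martingale. Hence, on an event $\mathcal V$ of probability at least $1-\epsilon/4$,
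$$-S_t(g)\le\frac L\lambda+\frac{\lambda I_t(g)}{2\kappa^2}\qquad\text{for all }t\text{ and }g.$$
When (1) holds, $I_t(g)/(2\kappa^2)\le\epsilon^2/(256L)$, and so $-X_t(g)\le3\epsilon/16$ on $\mathcal V$. Therefore
$$\text{on }\mathcal V,\qquad J_t<1\ \Longrightarrow\ X_t(g)\ge-\epsilon/4\ \text{ for all }g\in G_t.\tag{2}$$

**Step 2: an uninformed design has a small bill.** Let $\mathcal B_t$ be the event that $X_\tau(g)\ge-\epsilon/4$ for all $\tau\le t$ and $g\in G_\tau$. Let $\mathcal B_0$ be the sure event. Define the stopped bill
$$\tilde J_t=\sum_{i\le mt}\mathbb 1_{\mathcal B_{t(i)-1}}\,p_{t(i)}(A_i').$$
Given the earlier data, the assignments in period $\tau$ have the same law under every trend. If $g\in G_{\tau-1}$, the density of $\mathbb P$ relative to $\mathbb P_g$ on the earlier data is at most $e^{\epsilon/4}\le2$ on $\mathcal B_{\tau-1}$. Thus, for $t(i)=\tau$,
$$\mathbb E\big[\mathbb 1_{\mathcal B_{\tau-1}}\Delta_g(x_i')\big]\le2\,\mathbb E_g\Delta_g(x_i').$$
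By (P4), monotonicity of the weights, and the regret bound of $\pi$,
$$\mathbb E\tilde J_t\le\sum_g\frac{2\omega_t(g)}{R(g)}\,\mathbb E_g\sum_i\Delta_g(x_i')\le2W_t.\tag{3}$$

**Step 3: conclusion.** Suppose $\mathcal V$ holds and $\mathcal B_t$ fails. Let $\tau\le t$ be the first period for which $\mathcal B_\tau$ fails. Then $\tilde J_t\ge J_\tau$, and $J_\tau\ge1$ by (2). Markov's inequality and (3) give
$$\mathbb P(\mathcal B_t^c)\le\epsilon/4+2W_t.$$
For $g\in G_t$, the total variation distance is $\mathbb E(1-e^{X_t(g)})_+\le\mathbb P(\mathcal B_t^c)+\epsilon/4$. This proves (a).

If $W_{t-1}\le1/8$, then $\mathbb P(\mathcal B_{t-1})\ge1/2$. On $\mathcal B_{t-1}$ we have $\tilde J_t\ge m\sum_{\tau\le t}\min_ap_\tau(a)$. Together with (3), this proves (b). ∎

### B Proof of Theorem 1

Let $\bar f\in\mathcal G$ represent the cell of the true trend $f$. Note that $\Lambda\ge3$.

**Step 1: the good event.** Put $Q_t(g)=\sum_{i\le mt}(g-f)^2(x_i)$ and $Z_t(g)=\sum_{i\le mt}\xi_i\,(g-f)(x_i)$. The $2N$ processes $\exp(\pm Z_t(g)/2-Q_t(g)/8)$ are supermartingales. So with probability at least $1-\delta/2$, we have $|Z_t(g)|\le Q_t(g)/4+2\Lambda$ for all $t$ and $g\in\mathcal G$. Since $L_t(g)-L_t(f)=Q_t(g)-2Z_t(g)$,
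$$\tfrac12Q_t(g)-4\Lambda\le L_t(g)-L_t(f)\le\tfrac32Q_t(g)+4\Lambda.$$
As $Q_t(\bar f)\le1$, we get $L_t(\bar f)-L_t(f)\le4.5\Lambda$. It follows that $\bar f$ is never eliminated, and that $Q_t(g)\le35\Lambda$ for every $g\in G_t$. Hence, for all $t\ge0$,
$$\bar f\in G_t,\qquad 1+\sum_{i\le mt}(g-h)^2(x_i)\le1+140\Lambda\le\gamma^2\quad\text{for all }g,h\in G_t.\tag{4}$$

Because $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{j\le i}\big(\langle u_j,q_j\rangle/2-u_j(A_j)\big)$ is also a supermartingale. So with probability at least $1-\delta/2$,
$$\sum_i\langle u_i,q_i\rangle\le2\sum_iu_i(A_i)+2\Lambda.\tag{5}$$
Fix a run on which (4) and (5) hold. We verify the hypotheses of Lemma 1 for this run.

**Step 2: (P2).** Fix $y\in[1/n,1)$ and put $s^2=\gamma^2y/2\ge1/n$. Consider a unit $i$, in period $t$, with $u_i(A_i)>y$. Then $w_t(A_i)>2s$, so some $g_i\in G_{t-1}$ has $|g_i-\bar f|(x_i)>s$. Also $1+n_i(A_i)<1/y$, so each period has fewer than $K/y$ such units.

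Place these units into buckets in order of arrival. Put $i$ into the first bucket that has no unit from period $t$ and on whose points the sum of $(g_i-\bar f)^2$ is at most $s^2$. Fewer than $K/y-1$ buckets fail the first condition. By (4), fewer than $\gamma^2/s^2=2/y$ others fail the second. So at most $(K+2)/y$ buckets are used.

Each bucket is an eluder sequence at scale $s$ with base $\bar f$, and thus has at most $d_E$ members. Therefore
$$\sum_iu_i(A_i)\le1+\int_{1/n}^1\frac{(K+2)d_E}{y}\,dy=D-\Lambda.$$
This proves (P2). With (5), it also gives $\sum_i\langle u_i,q_i\rangle\le2D$.

**Step 3: (P1) and (P4).** Define
$$\omega_t(g)=\frac{2D\eta}{N}e^{\eta z_{mt}(g)},\qquad p_t(a)=\sum_g\omega_t(g)\ell_t(g,a).$$
The weights are nondecreasing, and (P4) holds with equality. Writing $\Phi_t=\Phi(z_{mt})$, we have $W_t=2D\eta\Phi_t$ for $t\ge1$.

For unit $i$ in period $t$, let $c_i(a)=\frac\eta N\sum_ge^{\eta z_i(g)}\ell_t(g,a)$. Then $0\le c_i(a)\le p_t(a)/(2D)$. First-order optimality of $q_i$ says that, for every arm $a$ and every $b$ in the support of $q_i$,
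$$c_i(b)-u_i(b)/D\le c_i(a)-u_i(a)/D.\tag{6}$$
Taking $b=A_i$ gives (P1).

**Step 4: (P3).** Let $p_t(a)<1$ and $g\in G_t$, and put $v=(g-\bar f)^2(t,a)$. Since $v\le w_t(a)^2$, it suffices to show $v\le H/(1+n_i(a))$.

If $a$ is used in period $t$, it is used at least $\max\{1,n_i(a)\}\ge(1+n_i(a))/2$ times. Then (4) gives $v\le2\gamma^2/(1+n_i(a))$, which suffices.

If $a$ is not used, then $n_i(a)=0$, and we show that $w_t(a)^2\le H$. Otherwise $u_j(a)=1$ for every unit $j$ of the period, and (P1) gives $u_j(A_j)>1/2$. The $m$ assigned arms are then distinct, and each has $w_t^2>H/2=\rho^2\gamma^2$. By (4), they and $a$ are all exceptional. That makes $m+1$ exceptional arms, contrary to Assumption 1.

**Step 5: the potential stays bounded.** By convexity of $\Phi$ and (6),
$$\Phi(z_i)-\Phi(z_{i-1})\le\langle c_i,q_i\rangle\le\frac{\min_ap_{t(i)}(a)}{2D}+\frac{\langle u_i,q_i\rangle}{D}.$$
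Summing, and using $\Phi_0=1$ and Step 2,
$$\Phi_t\le3+\frac m{2D}\sum_{\tau\le t}\min_ap_\tau(a).$$
Suppose $\Phi_{t-1}\le4$. Then $W_{t-1}\le8D\eta=\epsilon/8$. Apply Lemma 1(b) to any member of the nonempty set $\Pi(R,\kappa)$. It gives $\Phi_t\le3+4\eta\Phi_t$, and hence $\Phi_t\le4$. By induction, $\Phi_t\le4$ and $W_t\le\epsilon/8$ for all $t$.

**Step 6: regret.** From $\Phi_T\le4$ we get $z_n(\bar f)\le\ln(4N)/\eta$. The trend $\bar f$ is never eliminated, $R(\bar f)\le2R(f)$, and $|\Delta_f-\Delta_{\bar f}|\le2/n$. Hence
$$\sum_i\langle\Delta_f(t(i),\cdot),q_i\rangle\le\frac{2R(f)\ln(4N)}{\eta}+2.$$
The expectation of the left side is the expected regret. Runs outside the good event contribute at most $2Mn\delta\le1$. Since $R(f)\ge1$, the expected regret is at most $\Gamma R(f)$.

**Step 7: universality.** By (4), $f\in\mathcal C_t$. For $\pi\in\Pi(R,\kappa)$, Lemma 1(a) bounds the total variation between $\bar f$ and any $g\in G_t$ by $3\epsilon/4$. Two trends in the same cell give laws with Kullback–Leibler divergence at most $1/(2\kappa^2)$. By Pinsker's inequality, their total variation is at most $1/(2\kappa)\le\epsilon/8$. The triangle inequality gives the bound $\epsilon$ between $f$ and every member of $\mathcal C_t$. ∎

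### C Proof of Theorem 2

We start with a scaling fact. Given $\pi$, let $\pi^\kappa$ divide all outcomes by $\kappa$ and feed them to $\pi$.

> **(S)** Under trend $g$ and noise level $\kappa$, the rescaled data of $\pi^\kappa$ have law $\mathbb P^{\pi,1}_{g/\kappa,t}$. Its expected regret is $\kappa$ times that of $\pi$ under $g/\kappa$ at noise level $1$.

We have $\ln\det V_n\le D/2$. Theorem 2 of [1] states that, with probability at least $1-\delta$, for all $t$,
$$\|\hat\theta_t-\theta\|_{V_{mt}}\le1+\sqrt{\ln\det V_{mt}+2\ln(1/\delta)}.$$
Fix such a run, so that $\theta\in\mathcal C_t$ for all $t$. We apply Lemma 1 with $\bar f=\theta$, $R\equiv\kappa r$ and $p_t(a)=2\bar\Delta_t(a)/B$.

Split $\{0,\dots,T\}$ into epochs. A new epoch starts at $t$ when $\det V_{mt}$ exceeds twice its value at the start of the current epoch. There are at most $1+D\le2D$ epochs. If $t$ lies in the epoch starting at $\tau$, then $V_{m\tau}\preceq V_{mt}\preceq2V_{m\tau}$, because the relative eigenvalues are at least $1$ and have product at most $2$. Give that epoch the $2d$ *witnesses*
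$$\theta\pm2\gamma\sqrt d\,V_{m\tau}^{-1/2}e_j,\qquad j\in[d].$$

Let $\mathcal G$ consist of all witnesses, each with weight $2\kappa r/B$, and one arbitrary point $\theta'\in\bigcup_t\mathcal C_t$, with weight $0$. Then $|\mathcal G|\le5dD$ and $W_t\le8dD\kappa r/B=\epsilon/4$. Set
$$G_t=\{g\in\mathcal G:\|g-\theta\|^2_{V_{mt}}\le8d\gamma^2\}.$$
These sets are nested. Every $g\in\mathcal G$ has $\|g\|\le1+2\gamma\sqrt d\le\kappa/\sqrt d$, so $g/\kappa\in\Theta$. By (S), $\pi^\kappa$ meets the regret hypothesis of Lemma 1 for every $\pi\in\Pi(r,1)$.

(P1) follows from the choice of $A_i$ and $\bar\Delta_t\ge0$.

(P2) follows from Lemma 11 of [1], which states that $\sum_i\min\{1,\|\phi(x_i)\|^2_{V_{i-1}^{-1}}\}\le2\ln\det V_n$.

For (P4), let $t-1$ lie in the epoch starting at $\tau$. Its witnesses belong to $G_{t-1}$. Their convex hull contains $\{g:\|g-\theta\|_{V_{m\tau}}\le2\gamma\}$, and hence contains $\mathcal C_{t-1}$. The map $g\mapsto\Delta_g(t,a)$ is convex and nonnegative, so $\bar\Delta_t(a)$ is at most its sum over these witnesses. This gives (P4).

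For (P3), let $p_t(a)<1$ and $v=\|\phi(t,a)\|^2_{V_{mt}^{-1}}$. Suppose $v>2\rho^2$. Once an arm is used in period $t$, this squared norm is at most $1$ for that arm. So $a$ is not used, and $u_j(a)=1$ for every unit $j$ of the period. By (P1), each such unit has $\|\phi(x_j)\|^2_{V_{j-1}^{-1}}>\rho^2$, so the assigned arms are distinct.

We thus have $m+1$ arms $b$ with $\|\phi(t,b)\|^2_{V_{m(t-1)}^{-1}}>\rho^2$. For each of them, some unit vector $g$ satisfies $\langle g,\phi(t,b)\rangle^2>\rho^2g^\top V_{m(t-1)}g$. Taking $h=0$ shows that all are exceptional, a contradiction. Hence $v\le2\rho^2$. Since $V_{mt}\succeq V_{i-1}$, it follows that $v\le2\rho^2u_i(a)$. For $g\in G_t$, the Cauchy–Schwarz inequality gives
$$\langle g-\theta,\phi(t,a)\rangle^2\le8d\gamma^2v\le Hu_i(a).$$

If $\theta'\in\mathcal C_t$, then $\theta'\in G_t$. Lemma 1(a) and (S) give the total variation bound. Finally, the choice of $A_i$ implies
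$$\Delta_\theta(x_i)\le\bar\Delta_{t(i)}(A_i)\le\min_a\bar\Delta_{t(i)}(a)+Bu_i(A_i).$$
By Lemma 1(b) and (P2), the regret is at most $2BW_T+BD\le2BD=64dD^2\kappa r/\epsilon$. ∎

### D Proofs of Theorems 3 and 4

**Theorem 3.** Work on the event in Definition 1, and let $g\in\mathcal C_t$. We use the usual two-point argument for intervals (see [6]). Under $\mathbb P^{\pi,\kappa}_{f,t}$, the interval $I$ contains both $\psi(f)$ and $\psi(g)$ with probability at least $1-2\alpha-\epsilon$. Thus
$$\mathbb E^{\pi,\kappa}_f|I|\ge(1-2\alpha-\epsilon)\,|\psi(g)-\psi(f)|.$$
Since $|\hat I_t(\psi)|\le2\sup_{g\in\mathcal C_t}|\psi(g)-\psi(f)|$, part (a) follows.

In (b), the simulated law is a mixture of the laws $\mathbb P^{\pi,\kappa}_{\hat f,t}$. Components of total weight at least $1-\delta$ are within $\epsilon$ of $\mathbb P^{\pi,\kappa}_{f,t}$. ∎

**Theorem 4.** By (S), $\pi\in\Pi(R_0,1)$ implies $\pi^\kappa\in\Pi(R,\kappa)$. Theorem 1 then gives (a).

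For (b), work on the good event and let $\hat f\in\mathcal C_t$. The trends $f_1=f/\kappa$ and $f_2=\hat f/\kappa$ lie in $\mathcal F$. Under every $\pi\in\Pi(r,1)$, their laws through period $t$ are within $\epsilon$ in total variation. This follows from Theorem 1 and (S) for PEX, and from Theorem 2 for L-PEX. Integrating the triangle inequality against the minimum of the two densities gives, for every estimator $\tilde f$,
$$\mathbb E_{f_1}\|\tilde f-f_1\|+\mathbb E_{f_2}\|\tilde f-f_2\|\ge(1-\epsilon)\|f_1-f_2\|\ge\frac{\|\hat f-f\|}{2\kappa}.$$
Hence $e_t(r)\ge\|\hat f-f\|/(4\kappa)$. ∎

### E Proofs of Theorem 5 and Proposition 2

**Theorem 5.** Let $h_0,\dots,h_k$ and $t_1<\dots<t_k$ be the eluder sequence. Keep each index $j\ge1$ independently with probability $1/(8s^2)$. Given that $j$ is kept, the sum of $(h_j-h_0)^2(t_l)$ over kept $l<j$ has mean at most $1/8$. It is therefore at most $1/4$ with probability at least $1/2$. Discard the indices for which it is larger. For some outcome, after relabeling, we obtain $k'\ge k/(16s^2)$ indices with
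$$|h_j-h_0|(t_j)>2\kappa,\qquad\sum_{l<j}(h_j-h_0)^2(t_l)\le\tfrac14.\tag{7}$$

Let $M_0\ge1$ bound the curves in $\mathcal H$. Set $r=4M_0$. Set $b(t)=3M_0$ at $t_1,\dots,t_{k'}$, and $b(t)=M_0+2M_0k'$ elsewhere. The control is always optimal.

The design that uses the treatment only at $t_j$ lies in $\Pi(r,\kappa)$. By (7), its laws under $h_0$ and $h_j$ have total variation above $0.68>\epsilon$. So for any universal design, writing $\mathbb P_j$ for its law under $h_j$,
$$\mathbb P_0(h_j\notin\mathcal C_{t_j})\ge1-\delta,\qquad\mathbb P_j(h_j\notin\mathcal C_{t_j})\le\delta.$$

Let $\mathcal U_j$ be the event that the design uses the treatment in some period $t\le t_j$ outside $\{t_1,\dots,t_{j-1}\}$. Stop the experiment just before the first such outcome is seen, or else after period $t_j$. By (7), the stopped laws under $h_0$ and $h_j$ have Kullback–Leibler divergence at most $1/8$, and hence total variation at most $1/4$. The event $\{h_j\notin\mathcal C_{t_j}\}\setminus\mathcal U_j$ is determined by the stopped experiment. Therefore
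$$1-\delta-\mathbb P_0(\mathcal U_j)\le\delta+\tfrac14,$$
and so $\mathbb P_0(\mathcal U_j)\ge1/2$.

Suppose that, with $\mathbb P_0$-probability at least $1/4$, the treatment is used outside $\{t_1,\dots,t_{k'}\}$. Then the expected regret is at least $2M_0k'/4$. Otherwise the treatment is used at each $t_j$ with probability at least $1/4$, at a cost of at least $2M_0$ each time, which gives the same bound. In both cases $\Gamma\ge k'/8\ge k/(128s^2)$. ∎

**Proposition 2.** Under $f_-$, the expected number of uses of arm 2 in $[2^j,2^{j+1})$ is $O(2^{(c-1)j})$, which is summable. So for some $t_0$, the event $\mathcal U$ that arm 2 is never used after $t_0$ has probability at least $1/2$ under $f_-$.

Let $\mathcal U_T\supseteq\mathcal U$ be the event that arm 2 is not used in $(t_0,T]$. On $\mathcal U_T$, the likelihood ratio of $f_+$ to $f_-$ through period $T$ equals its value $Z>0$ at period $t_0$. Hence $\mathbb P_+(\mathcal U_T)\ge\mathbb E_-[Z\mathbb 1_{\mathcal U}]>0$, uniformly in $T$. On $\mathcal U_T$, the regret under $f_+$ is at least $S\sum_{t_0<t\le T}t$. ∎

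### F Proof of Proposition 1

(a) Cover the unit ball by $(1+8Mn)^d$ balls of radius $1/(4Mn)$. The induced cells of $\mathcal F$ have diameter at most $1/n$.

For $d_E$ we adapt the determinant argument of [18]. Take an eluder sequence of length $k\le n$ at a scale $s\ge n^{-1/2}$. Let $\theta_j$ approximate $f_j$, and put $v_j=\theta_j-\theta_0$. The function $\langle v_j,\phi\rangle$ is within $1/(2n)\le s/(2\sqrt n)$ of $f_j-f_0$. Hence
$$|\langle v_j,\phi(y_j)\rangle|>s/2,\qquad\sum_{l<j}\langle v_j,\phi(y_l)\rangle^2\le9s^2/4.$$
With $U_j=\frac{s^2}4I+\sum_{l<j}\phi(y_l)\phi(y_l)^\top$, we have $\|v_j\|^2_{U_j}\le4s^2$. So $\|\phi(y_j)\|^2_{U_j^{-1}}\ge1/16$, and
$$(17/16)^k\le\frac{\det U_{k+1}}{\det U_1}\le(1+4n^2M^2)^d.$$
The claim follows from $\ln(17/16)\ge1/17$.

(b) Let $Q=Kd_0+1$ and $\rho=\max\{1,2S\}\sqrt{d_0+1}\,Q^{d_0}$. For $t\le Q$ we have $|g-h|(t,a)\le\rho$, so no arm is exceptional.

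For $t>Q$, some arm $a$ was used in at least $d_0+1$ of the preceding $Q$ periods. Lagrange interpolation expresses $(g-h)(t,a)$ through its values in $d_0+1$ such periods, with coefficients at most $Q^{d_0}$ in absolute value. By the Cauchy–Schwarz inequality, $a$ is not exceptional. So at most $K-1\le m$ arms are.

(c) Since $|g-h|\le2S$, no arm is exceptional. Each $f(\cdot,a)$ is analytic and bounded by $S$ in the right half-plane. On the block $[2^l,2^{l+1})$, with center $c_l=3\cdot2^{l-1}$, Cauchy's estimates give
$$f(t,a)=\sum_{j\ge0}\beta_{a,l,j}\Big(\frac{t-c_l}{c_l}\Big)^j,\qquad|\beta_{a,l,j}|\le S,\qquad\Big|\frac{t-c_l}{c_l}\Big|\le\frac13.$$
Keeping the first $J=\lceil\log_3(6Sn)\rceil$ terms leaves an error of at most $1/(4n)$. This uses $d=KJ(1+\lfloor\log_2T\rfloor)$ coefficients. Dividing them by $S\sqrt d$ gives $\|\theta\|\le1$, with features of norm at most $2S\sqrt d$. ∎
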